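# Relay Broadcast Channel with Confidential Messages: A Noisy Link to the Relay Can Be Worth More Than Its Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what a private link from the transmitter to the trusted relay is worth in the relay broadcast channel with confidential messages (RBC-CM). A noiseless link raises the secrecy capacity by at most its rate. A noisy link obeys no such bound. For every $\epsilon>0$ there are a degraded RBC-CM with secrecy capacity at most $\epsilon$ and a link of capacity at most $\epsilon$, with alphabets depending on $\epsilon$, which together have secrecy capacity at least $1/\epsilon$. For every finite-alphabet link, we show that the threshold rate at which a bit pipe can replace it in all finite-alphabet RBC-CMs is the largest Wyner common information between its input and output.

We then find the secrecy capacity both with a bit pipe and with the best link of given capacity $\delta$ (links acting on blocks are allowed) in two cases. The first is a class of degraded channels in which the legitimate receiver sees the transmitter's input without noise. The second is a degraded Gaussian channel whose relay hears only the link, for a range of noise levels and small $\delta$. There a bit pipe gains $\Theta(\delta)$, while an ordinary Gaussian link of the same capacity gains $\Theta(\sqrt\delta)$.

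**Index Terms.** Common information, confidential messages, network equivalence, noise forwarding, relay broadcast channel, secrecy capacity.

## I. Introduction

Wyner [1] found the secrecy capacity of the degraded wiretap channel, and Csiszár and Körner [2] extended his result to general broadcast channels with a common message. Lai and El Gamal [3] added a trusted relay. They adapted the decode-and-forward (DF) strategy of Cover and El Gamal [4], and they introduced noise forwarding (NF), in which the relay sends codewords unrelated to the message. Tang et al. [5] refined NF, and Xu et al. [6] combined it with noisy network coding. Dai, Yu and Ma [7] formulated the RBC-CM, which has one common and two confidential messages. They gave DF and NF inner bounds and evaluated them on a degraded Gaussian example.

Several works give the transmitter a separate path to the relay. Aggarwal et al. [8] studied orthogonal relay-eavesdropper channels and found subclasses where partial DF or NF is optimal. Awan et al. [9] joined the transmitter to a helper by a noiseless bit pipe and obtained Gaussian bounds that meet in extreme cases of the pipe rate. Lee and Khisti [10] considered two relays fed by bit pipes.

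Without secrecy, modelling such a path by a bit pipe loses nothing. Koetter, Effros and Médard [11] proved that an independent point-to-point link in a network is equivalent to a bit pipe of the same capacity. Dikaliotis et al. [12] give a secure version for networks made entirely of independent point-to-point wiretap channels, which covers links that are never tapped. The RBC-CM lies outside their model, because the signals of the transmitter and the relay mix in the channel.

The two strategies of [7] suggest that this mixing matters. In DF the relay's signal can be aligned with the transmitter's, but it brings no randomness of its own. In NF it brings fresh randomness, but it is not aligned. The output of a noisy link has both properties. This leads to the question of the present paper: *if nobody else can hear the link from the transmitter to the relay, does secrecy depend on that link only through its capacity, and if not, what is the link worth?*

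The answer to the first part is no, even under the degradedness assumption of [7], and the discrepancy is unbounded (Theorems 1 and 3). For the second part, a finite-alphabet link lies between two bit pipes. One has the link's capacity and the other has its maximal Wyner common information [13], and neither rate can be improved (Theorem 2). Theorems 4–6 give exact secrecy capacities for special degraded channels.

Throughout, logarithms have base 2, $h$ is differential entropy and $h_2$ is the binary entropy function. We write $X^k=(X_1,\dots,X_k)$ and $X_1^k=(X_{1,1},\dots,X_{1,k})$ for the inputs of the transmitter and the relay. Distances between laws are total variation distances. Wyner's common information is
$$C_W(A;B)=\min_{A\to U\to B} I(U;A,B).$$
It suffices to take $|\mathcal U|\le|\mathcal A||\mathcal B|$ [13], so by compactness $C_W$ is lower semicontinuous in the law of $(A,B)$.

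Section II describes the model and the general results. Section III treats the degraded discrete and Gaussian channels, and Section IV concludes. Appendix A collects the coding tools used in the other appendices.

## II. Problem formulation and the main results

The main channel is memoryless with law $p(y,y_1,z|x,x_1)$. The transmitter sends $X$, the relay sends $X_1$ and observes $Y_1$, and receivers 1 and 2 observe $Y$ and $Z$. As in [7], the channel is *degraded* if $X\to(X_1,Y_1)\to Y\to Z$. Alphabets are finite except in the Gaussian example.

**Definition 1 (Link).** A *link* $L$ is a memoryless channel $p(b|a)$ from the transmitter to the relay. It is independent of the main channel, is used once per channel use, and is heard by neither receiver. Its capacity is $\delta(L)$. A *block link* is used once every $k$ channel uses, and its capacity is divided by $k$. A *bit pipe of rate $r$* delivers an index $J\in\{1,\dots,\lfloor 2^{Nr}\rfloor\}$ in $N$ channel uses.

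**Definition 2 (Encoders).** The messages $W_0,W_1,W_2$ are independent and uniform. The transmitter maps them stochastically to $(X^N,A^N)$. The relay has private randomness $K$ and sends $X_{1,i}=\varphi_i(B^N,K,Y_1^{i-1})$. For a pipe, $J$ replaces $A^N$ and $B^N$.

Giving $B^N$ to the relay in advance is only a convenience. One can send $n$ independent blocks and run the link one block ahead, at a rate loss of $1/(n+1)$.

**Definition 3 (Decoders and rates).** Receiver 1 decodes $(W_0,W_1)$ and receiver 2 decodes $(W_0,W_2)$. A quintuple $(R_0,R_1,R_2,R_{e1},R_{e2})$ is achievable if some sequence of codes has limiting rates $R_0,R_1,R_2$, vanishing error probabilities, and
$$\liminf \tfrac1N H(W_1|Z^N)\ge R_{e1},\qquad \liminf \tfrac1N H(W_2|Y^N)\ge R_{e2}.$$

The capacity-equivocation region is denoted by $\mathcal R(L)$ for a link and by $\mathcal R^p(r)$ for a pipe. The secrecy capacities $C_s(L)$ and $C_s^p(r)$ are the largest $R$ for which $(0,R,0,R,0)$ is achievable. Thus $C_s^p(0)$ is the secrecy capacity without a link. Finally, $\overline C_s(\delta)$ is the supremum of $C_s(L)$ over all links and block links of capacity at most $\delta$.

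We begin with an upper bound for noiseless links.

**Theorem 1 (A pipe is worth at most its rate).** For every finite-alphabet RBC-CM,
$$C_s^p(r)\le C_s^p(0)+r .$$

*Proof.* If $R$ is achievable, Fano's inequality gives
$$NR-o(N)\le H(W_1|Z^N,J)+Nr-H(W_1|Y^N,J)=Nr+I(W_1;Y^N|J)-I(W_1;Z^N|J).$$
Conditioned on $J=j$, the transmitter and the relay follow a strategy that needs no link. By Lemma 1 in Appendix A, the difference of the two informations is therefore at most $NC_s^p(0)$. ∎

For noisy links, define
$$\omega(L)=\sup_{p(a)}C_W(A;B).$$

**Theorem 2 (Replacing a link by a pipe).** Let $L$ be a finite-alphabet link.

1. In every finite-alphabet RBC-CM, $\mathcal R^p(r)\subseteq\mathcal R(L)$ if $r<\delta(L)$, and $\mathcal R(L)\subseteq \mathcal R^p(r)$ if $r>\omega(L)$.
2. Both thresholds are exact. For each $r>\delta(L)$, some degraded RBC-CM has $C_s^p(r)>C_s(L)$. For each $r<\omega(L)$, some degraded RBC-CM has $C_s(L)>C_s^p(r)$.

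*Proof.* Part 1 is channel coding and channel simulation. That simulation without shared randomness costs Wyner's common information is due to Cuff [14] and Bennett et al. [15]. The new point is the last claim, which says that in some channels nothing cheaper than simulation will do. See Appendix B. ∎

**Remark 1.** The two thresholds usually differ.

- If $A\to U\to B$, then $I(U;A,B)=I(A;B)+I(U;A|B)+I(U;B|A)$. When all $p(b|a)$ are positive, the last two terms can both vanish only if $U$ is independent of $(A,B)$. Hence every such link with $\delta(L)>0$ has $\omega(L)>\delta(L)$.
- The binary erasure link with erasure probability $1/2$ has $\delta=1/2$ and $\omega=1$ [14]. Although it loses half of its bits, no pipe of rate below one can always replace it.

The next theorem shows that Theorem 1 has no channel-independent counterpart for noisy links.

**Theorem 3 (Unbounded gain).** For every $\epsilon>0$ there are a degraded RBC-CM and a link $L$, both with finite alphabets, such that
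$$C_s^p(0)\le\epsilon,\qquad \delta(L)\le\epsilon,\qquad C_s(L)\ge 1/\epsilon .$$

*Proof.* The channel hides $X$ only when $(X,X_1)$ is an edge of a sparse random graph. The link hands the relay a random neighbour of $X$, which says little about $X$ but masks it well. See Appendix C. ∎

By Theorem 1, a pipe with the capacity of this link gives secrecy capacity at most $2\epsilon$.

## III. Degraded relay broadcast channels with one confidential message

### A. Discrete memoryless channels

Call the main channel *transparent* if $Y_1=X$ and $Y=(X,Z)$, where $p(z|x,x_1)$ is arbitrary. Such a channel is degraded.

**Theorem 4 (Transparent channels).** For a transparent channel,
$$C_s^p(r)=\max\{H(X|Z,Q):\ I(U;X,Z|Q)\le r\},\tag{3.1}$$
where the maximum is over laws $p(q,u)p(x|q,u)p(x_1|q,u)$, and
$$\overline C_s(\delta)=\max\{H(X|Z,Q):\ I(X;X_1|Q)\le \delta\},\tag{3.2}$$
where the maximum is over laws $p(q,x,x_1)$. It suffices to take $|\mathcal Q|\le2$ and $|\mathcal U|\le|\mathcal X||\mathcal X_1|$.

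*Proof.* See Appendix D. ∎

**Remark 2.** We record two consequences.

- The coding schemes use neither $Y_1$ nor receiver 1's copy of $Z$. So (3.1) and (3.2) also hold if $Y=X$, or if $Y_1$ is constant.
- Suppose $C_s^p(0)$ is attained by a product law $p_0$ with full support, and some joint law $p_1$ has larger $H(X|Z)$. By concavity, the law $p_t=(1-t)p_0+tp_1$ gains at least a constant times $t$. It has $I(X;X_1)\le D(p_t\|p_0)=O(t^2)$. So the best link gains $\Omega(\sqrt\delta)$ as $\delta\to0$, while a pipe gains at most $\delta$.

In the next example the best link is a familiar one, used without coding.

**Theorem 5 (Binary adder).** Consider the transparent channel with $X,X_1\in\{0,1\}$ and $Z=X+X_1\in\{0,1,2\}$. If $L$ is a binary symmetric link with crossover probability $p\le1/2$, then
$$C_s(L)=\overline C_s\big(1-h_2(p)\big)=1-p .$$

*Proof.* Let $A=X$ be uniform and let $X_1=1-B$. Then $Z=1$ with probability $1-p$, and in that case $X$ remains uniform. So Lemma 1 gives the rate $H(X|Z)=1-p$. The converse is in Appendix E. ∎

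### B. Degraded Gaussian channel

We take the Gaussian example of [7] and let the relay listen only to the link:
$$Y=X+X_1+Z_1,\qquad Z=X+X_1+Z_2,\qquad Y_1=\text{const}.$$
Here $Z_j\sim\mathcal N(0,N_j)$ is the total noise at receiver $j$. The inputs $X$ and $X_1$ have expected average powers at most $P_1>0$ and $P_2>0$. We assume
$$0<N_1<N_2<N_1+P_1 .\tag{3.3}$$
The *Gaussian link* $L_\delta$ adds $\mathcal N(0,1)$ noise to an input of expected average power at most $\gamma=2^{2\delta}-1$, so its capacity is $\delta$. Put $P=P_1+P_2$ and
$$f(s)=\frac12\log\Big(1+\frac{s}{N_1}\Big)-\frac12\log\Big(1+\frac{s}{N_2}\Big),\qquad S(\rho)=P+2\rho\sqrt{P_1P_2},$$
$$m_r=(P+N_1)\frac{2^{2r}-1}{2^{2r}+1},\qquad \rho_\delta=\sqrt{1-2^{-2\delta}},\qquad \kappa=\sqrt{\frac{P_2}{P_2+N_2}} .$$
The function $f$ is increasing. Call $\delta>0$ *admissible* if every $\rho\in[0,\rho_\delta]$ satisfies
$$N_1\rho\le(1-\rho^2)\sqrt{P_1P_2},\tag{3.4}$$
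$$\frac{S(\rho)+N_1}{(1-\rho^2)P_1+N_1}\le\frac1{1-\rho^2}+\frac{P_2}{N_2}.\tag{3.5}$$
By (3.3), both inequalities are strict at $\rho=0$. So all sufficiently small $\delta$ are admissible.

**Theorem 6 (Gaussian channel).** Assume (3.3).

1. For every $r\ge 0$, $C_s^p(r)\le f(P+m_r)$. Equality holds if $m_r\le2\min\{P_2,\ P_1+N_1-N_2\}$.
2. For admissible $\delta$, $\ \overline C_s(\delta)=f(S(\rho_\delta))$.
3. For admissible $\delta$, $\ f(S(\kappa\rho_\delta))\le C_s(L_\delta)\le f(S(\rho_\delta))$.

*Proof.* The lower bound in part 3 uses a correlated form of NF. The transmitter sends a scaled copy of its codeword over the link, and the relay does not decode it. Instead, the relay picks its NF codeword to match the noisy copy, using the likelihood encoder of [14], [16]. The choice is still random to receiver 2, but the two signals now add partly coherently. The converse in part 2 uses Ozarow's auxiliary variable [17] in the way Kang, Liu and Chong [18] used it for the diamond channel. See Appendix F. ∎

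### C. Numerical results

For the binary adder with $p=0.4$, the link has capacity about $0.029$. It raises the secrecy capacity from $0.5$ to $0.6$. By Theorem 1, a pipe of the same capacity stays below $0.53$.

For the Gaussian channel we use the parameters of the second example in [7]. These are $P_1=10$, $P_2=20$ and total noise variances $N_1=4$, $N_2=10$. Without a link, the secrecy capacity is $f(30)\approx0.544$. The table lists the gain over this value in units of $10^{-5}$ bit. All conditions of Theorem 6 hold in each row.

| Link SNR $\gamma$ | Link capacity $\delta$ | Pipe (exact) | Gaussian link (achievable) | Best link (exact) |
|---|---|---|---|---|
| $10^{-2}$ | 718 | 53.6 | 688 | 832 |
| $10^{-3}$ | 72.1 | 5.4 | 228 | 278 |
| $10^{-4}$ | 7.21 | 0.54 | 73.0 | 89.3 |

### D. Comparison with earlier results

Without a link, Theorem 6 returns the NF rate $f(P)$ of [3], [5]. The scheme in part 1 is the combination of conferencing and NF proposed in [9]. The Gaussian upper bound of [9] for positive pipe rates is that of a two-antenna transmitter and does not depend on $r$. Part 1 supplies a matching converse on an interval of positive rates.

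As $\delta\to0$, Theorem 6 gives
$$C_s^p(\delta)-f(P)\sim\frac{N_2-N_1}{2(P+N_2)}\,\delta,\qquad \overline C_s(\delta)-f(P)\sim 2f'(P)\sqrt{2P_1P_2\,\delta\ln2}.$$
The Gaussian link asymptotically attains at least the fraction $\kappa$ of the second gain. For small $\delta$ it therefore beats every strategy that first turns the link into a bit pipe, including DF, partial DF and their combinations with NF.

Square-root gains from weakly dependent codewords were found by Noorzad, Effros and Langberg [19] for the multiple-access channel without secrecy. There the dependence is created by a facilitator that hears both encoders. Here a one-way link suffices, because the relay has no message and may let the link noise choose its codeword.

## IV. Conclusion

In the RBC-CM, a private link to the relay is not characterized by its capacity. The pipe rate needed to replace a finite-alphabet link in all finite-alphabet channels is its maximal Wyner common information. A link of arbitrarily small capacity can also turn an arbitrarily small secrecy capacity into an arbitrarily large one.

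For transparent channels, and for a range of degraded Gaussian channels, we found the secrecy capacity with a pipe and with the best link of given capacity. For the Gaussian link itself we determined the order of the gain, and its exact secrecy capacity remains open.

## Appendix A: Coding tools

A vanishing excess in power or link capacity can be removed by appending a vanishing fraction of idle symbols. We do this without further comment.

**Lemma 1 ([2]).** Fix a strategy for $k$ channel uses, consisting of a relay encoder and a joint law of a variable $V$, the input $X^k$ and the link input. Then the secrecy rate $\frac1k[I(V;Y^k)-I(V;Z^k)]$ is achievable.

This is the wiretap coding theorem for the memoryless channel $V\to(Y^k,Z^k)$ obtained by repeating the strategy independently. In the Gaussian case the strategy must meet the power constraints in expectation. One quantizes $V$, which does not increase $I(V;Z^k)$ and loses arbitrarily little of $I(V;Y^k)$. Constant-composition codewords then preserve the powers.

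**Lemma 2 (Soft covering [14, Sec. VII]).** Let $(U,O)$ have information density $\imath(U;O)$, and draw $u(1),\dots,u(M)$ independently from $P_U$. For every $\tau$, the expected distance between $\frac1M\sum_jP_{O|U=u(j)}$ and $P_O$ is at most
$$\Pr\{\imath(U;O)>\tau\}+\tfrac12\sqrt{2^\tau/M}.$$

The next two lemmas are standard, and we include short proofs.

**Lemma 3.** Let $(U,O)$ be finite or jointly Gaussian, with $I(U;O)<\infty$. Draw $\lfloor2^{kR}\rfloor$ i.i.d. codewords $u^k(j)$. Let $J$ be uniform, and let $O^k$ be the memoryless channel output for $u^k(J)$. Then $\frac1kI(J;O^k)$, as a function of the codebook, tends to $\min\{R,I(U;O)\}$ in probability and in mean.

*Proof.* The quantity is at most $R$. It is also at most the average of $D(P_{O|U=u_i(j)}\|P_O)$ over all $i$ and $j$, which tends to $I(U;O)$.

For the lower bound, let $0<R'<\min\{R,I(U;O)\}$. Split the codebook into groups of about $2^{kR'}$ words and condition on the group of $J$, which cannot increase the information. The random coding theorem and Fano's inequality give at least $R'-o(1)$. ∎

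**Lemma 4.** Suppose two laws of $(X^k,X_1^k)$ are at distance $\epsilon_k\to0$, and have bounded average powers in the Gaussian case. Then their values of $I(X^k;Y^k)$ differ by $o(k)$, and so do their values of $I(X^k;Z^k)$.

*Proof.* Write each law as a mixture of a common law, with weight $1-\epsilon_k$, and a remainder. Conditioning on the mixture indicator changes the information by at most one bit. The remainder contributes at most $k\epsilon_k\log|\mathcal X|$ in the finite case, and at most $\frac12k\epsilon_k\log(1+O(1/\epsilon_k))$ in the Gaussian case. ∎

The same argument shows that equivocation rates change by $o(1)$ when the joint law of messages and outputs moves by a vanishing distance.

**Lemma 5.** Suppose $X_1^k$ takes finitely many values, $I(X^k;X_1^k)\le k\delta$, and any power constraints are met. Then
$$\overline C_s(\delta)\ge\tfrac1k[I(X^k;Y^k)-I(X^k;Z^k)].$$

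*Proof.* For $\delta=0$ no link is needed. Otherwise, idle symbols allow us to assume $I(X^k;X_1^k)<k\delta$.

Let $(\mathbf X,\mathbf X_1)$ consist of $n$ independent copies, and put $\tau=nk\delta-1$ with $n$ large. Define a block link as follows. On input $\mathbf x$ it draws $\mathbf x_1\sim p(\mathbf x_1|\mathbf x)$. It outputs $\mathbf x_1$ if $\imath(\mathbf x;\mathbf x_1)\le\tau$, and an erasure otherwise.

Every output law of this link is at most $2^{\tau+1}$ times the equal mixture of $p(\mathbf x_1)$ and the erasure. So its capacity is at most $nk\delta$ per block. By the law of large numbers, the erasure probability tends to zero. The relay sends the link output, or stays idle after an erasure. Lemmas 4 and 1 finish the proof. ∎

## Appendix B: Proof of Theorem 2

**Proof of part 1.** If $r<\delta(L)$, send $J$ over $L$ with a code of vanishing maximal error probability. The law of messages and outputs moves by a vanishing distance, so $\mathcal R^p(r)\subseteq\mathcal R(L)$.

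Now let $r>\omega(L)+3\eta$ with $\eta>0$, and take a code that uses $L$. For each type $\pi$ of length $N$, choose a law $p_\pi(a,u,b)$ with marginal $\pi(a)p(b|a)$ such that
$$A\to U\to B,\qquad |\mathcal U|\le|\mathcal A||\mathcal B|,\qquad I(U;A,B)\le\omega(L).$$
Let $\Pi$ be the type of $A^N$. Generate $U_i\sim p_\Pi(u|A_i)$ and $B_i\sim p_\Pi(b|U_i)$, independently over $i$. Then $(A^N,B^N)$ has the same law as in the given code, and $T=(\Pi,U^N)$ satisfies $A^N\to T\to B^N$.

Let $\nu\le(N+1)^{|\mathcal A|}$ be the number of types, and put $q(\pi,u^N)=\nu^{-1}\prod_ip_\pi(u_i)$. Then
$$\imath(T;A^N,B^N)=\sum_{i=1}^N\log\frac{p_\Pi(U_i|A_i,B_i)}{p_\Pi(U_i)}+\log\nu+\log\frac{q(T)}{p(T)} .$$
Given $A^N$, the sum has independent terms and mean at most $N\omega(L)$. Its variance is $O(N)$, uniformly in $A^N$, because $t\log^2t$ is bounded on $[0,1]$. By Markov's inequality, the last term exceeds $N\eta$ with probability at most $2^{-N\eta}$.

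Apply Lemma 2 with $\tau=N(\omega(L)+3\eta)$ and $M=\lfloor2^{Nr}\rfloor$. It gives $t(1),\dots,t(M)$ such that
$$\tilde p(j,a^N,b^N)=\tfrac1M\,p(a^N|t(j))\,p(b^N|t(j))$$
has an $(a^N,b^N)$-marginal within distance $\epsilon_N\to0$ of the true one.

The transmitter now forms $(X^N,A^N)$ as before and sends $J\sim\tilde p(j|A^N)$ through the pipe, choosing $J$ arbitrarily if $\tilde p(A^N)=0$. The relay privately draws $B^N\sim p(b^N|t(J))$ and runs its old encoder. The law of $(A^N,B^N)$ moves by at most $2\epsilon_N$. In both systems $(W_0,W_1,W_2,X^N)\to A^N\to B^N$, so the law of messages and outputs also moves by at most $2\epsilon_N$. Hence $\mathcal R(L)\subseteq\mathcal R^p(r)$.

**Proof of part 2.** For $r>\delta(L)$, let $Y=X_1$ with $|\mathcal X_1|\ge2^r$, and let $X,Y_1,Z$ be constant. Then $C_s^p(r)=r$ and $C_s(L)\le\delta(L)$.

For $r<\omega(L)$, choose an input law of $L$ whose joint law $\mu(a,b)$ has $C_W(\mu)>r$. For a large integer $n$, put
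$$c(a,b)=\begin{cases}n+\log\mu(a,b),&\mu(a,b)>0,\\ 0,&\mu(a,b)=0,\end{cases}$$
so that $0\le c\le n$. Identify $\mathcal B$ with a cyclic group. Consider the transparent channel
$$X=(A',D_1,D_2)\in\mathcal A\times\mathcal B\times\mathbb Z_{2^n},\qquad X_1\in\mathcal B,\qquad Z=(D_1+X_1,\ D_2+\Xi).$$
The law of the noise $\Xi\in\mathbb Z_{2^n}$ depends only on $(A',X_1)$ and is chosen to have entropy $c(A',X_1)$.

Given $Z$, the variables $X$ and $(A',X_1,\Xi)$ determine each other. Let $\zeta$ be the number of zeros of $\mu$, and define the law $\mu_n=2^c/(2^n+\zeta)$. If $(A',X_1)$ has law $p$, then
$$H(X|Z)\le H(A',X_1)+\mathbb E\,c(A',X_1)=\log(2^n+\zeta)-D(p\|\mu_n).\tag{A1}$$
Equality holds when $D_1,D_2$ are uniform and independent of each other and of $(A',X_1)$.

With the link, take $A=A'$ and $X_1=B$, so that $p=\mu$. The middle expression in (A1) then equals $n$, and Lemma 1 gives $C_s(L)\ge n$.

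Suppose that $C_s^p(r)\ge n$ for all large $n$. Take a maximizer in (3.1), and let $p_q$ be the law of $(A',X_1)$ given $Q=q$. By (A1),
$$\mathbb E\,D(p_Q\|\mu_n)\le\log(1+\zeta2^{-n})\to0 .$$
Since $\mu_n\to\mu$, Pinsker's inequality shows that $p_Q\to\mu$ in probability. Moreover, $X_1$ is a function of $(X,Z)$, and $A'\to(U,Q)\to X_1$. Therefore
$$r\ge I(U;X,Z|Q)\ge I(U;A',X_1|Q)\ge\mathbb E\,C_W(p_Q).$$
Lower semicontinuity gives $r\ge C_W(\mu)$, a contradiction. So $C_s^p(r)<n\le C_s(L)$ for some $n$. ∎

## Appendix C: Proof of Theorem 3

**Construction.** Let $n$ be large, and put $M=2^n$, $s=6n^2$ and $\eta=n^{-1/3}$. There is a set $G\subseteq\mathbb Z_M^2$ with the following properties.

- (i) Every row contains at least $M/(2n)$ elements of $G$.
- (ii) Every product of two sets of size $s$ contains at most $2s^2/n$ elements of $G$.

To see this, include each pair independently with probability $1/n$. By the Chernoff and union bounds, (i) fails with probability at most $Me^{-M/(8n)}$, and (ii) fails with probability at most $M^{2s}e^{-s^2/(3n)}=(2/e)^{2ns}$. Both tend to zero.

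The main channel is transparent, with $X,X_1\in\mathbb Z_M$. It tosses an independent coin that shows heads with probability $\eta$. If the coin shows heads and $(X,X_1)\in G$, then $Z=(1,X+X_1)$. Otherwise $Z=(0,X)$.

On input $a\in\mathbb Z_M$, the link outputs an erasure with probability $1-\eta$. Otherwise it outputs a uniformly chosen $b$ with $(a,b)\in G$. By (i),
$$\delta(L)\le\eta\log(2n).\tag{A2}$$

**With the link.** Let $A=X$ be uniform. The relay sends $B$, or $0$ after an erasure. Let $E$ be the event that there is no erasure and the coin shows heads. It has probability $\eta^2$ and is independent of $X$. By (i),
$$H(X|Z,E)=H(X,X_1|E)-H(X+X_1|E)\ge n+(n-\log(2n))-n .$$
Lemma 1 gives
$$C_s(L)\ge H(X|Z)\ge\eta^2(n-\log(2n)).\tag{A3}$$

**Without the link.** By (3.2) with $\delta=0$, it suffices to bound $H(X|Z)$ for independent $X$ and $X_1$. Call a value of either variable *heavy* if its probability exceeds $1/s$, and *light* otherwise.

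The probability that $(X,X_1)\in G$ with both values light is $\sum_{(x,x_1)\in G}\alpha(x)\beta(x_1)$, where $\alpha$ and $\beta$ have entries in $[0,1/s]$ and sums at most one. This bilinear form is maximized at extreme points, which are $1/s$ times indicators of sets of size at most $s$. By (ii), it is at most $2/n$.

Only the event that the first component of $Z$ equals 1 contributes to $H(X|Z)$, and it has probability at most $\eta$. Split it into three cases: $X$ is heavy; $X$ is light and $X_1$ is heavy; both are light. In each of the first two cases, at most $s$ values of $X$ are compatible with $X+X_1$. The third case has probability at most $2\eta/n$ and leaves at most $n$ bits of uncertainty. Hence
$$C_s^p(0)\le\eta(\log3+\log s+2).\tag{A4}$$

As $n\to\infty$, the bounds (A2) and (A4) tend to zero, while (A3) tends to infinity. ∎

## Appendix D: Proof of Theorem 4

**Converse.** Put $Q_i=(X^{i-1},Z^{i-1})$. Since $Y^N=(X^N,Z^N)$, Fano's inequality gives
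$$NR-o(N)\le H(X^N|Z^N)\le\sum_{i=1}^NH(X_i|Z_i,Q_i).\tag{A5}$$

For a link or block link, let $T$ consist of $K$ and all link outputs. Then $X_{1,i}$ is a function of $(T,X^{i-1})$, and $X_i\to(T,X^{i-1})\to Z^{i-1}$. Therefore
$$\sum_iI(X_i;X_{1,i}|Q_i)\le\sum_iI(X_i;T,Z^{i-1}|X^{i-1})=\sum_iI(X_i;T|X^{i-1})=I(X^N;T)\le N\delta .$$

For a pipe, the law of $(J,X^i,K,Z^{i-1})$ factors as $p(j,x^i)\,p(k)\,p(z^{i-1}|j,k,x^{i-1})$. So $X_i$ and $K$ are independent given $(J,Q_i)$, and hence so are $X_i$ and $X_{1,i}$. Also,
$$\sum_iI(J;X_i,Z_i|Q_i)=I(J;X^N,Z^N)\le Nr .$$

Take $U=J$, and let $Q$ consist of a uniform time index $i$ together with $Q_i$. With (A5), this proves both upper bounds.

The cardinality bounds follow from the support lemma [20]. For each $q$, one reduces $U$ while preserving $p(x,x_1|q)$ and $H(X,Z|U,Q=q)$. One then reduces $Q$ while preserving the objective and the constraint.

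**Achievability of (3.1).** In a transparent channel, $I(X^k;Y^k)-I(X^k;Z^k)=H(X^k|Z^k)$. By time sharing we may take $Q$ constant.

Draw a codebook $\mathcal C$ of rate $I(U;X,Z)$ from $p(u)$. The transmitter sends a uniform index $J$ through the pipe. The two nodes pass $u^k(J)$ through the memoryless channels $p(x|u)$ and $p(x_1|u)$, respectively. By Lemma 3,
$$H(X^k,Z^k|\mathcal C)=kH(X,Z|U)+I(J;X^k,Z^k|\mathcal C)=kH(X,Z)-o(k).$$
Since $H(Z^k|\mathcal C)\le kH(Z)$, some codebook has $H(X^k|Z^k)\ge kH(X|Z)-o(k)$. Now apply Lemma 1 with $V=X^k$.

**Achievability of (3.2).** Take $k$ independent pairs. For each $q$, let $\lfloor kp(q)\rfloor$ of them have law $p(x,x_1|q)$, and let the remaining pairs be constant. Apply Lemma 5 and let $k\to\infty$. ∎

## Appendix E: Converse for Theorem 5

For $|t|\le1$, let
$$\phi(t)=1-h_2\Big(\frac{1+t}2\Big)=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)\ln2}.$$
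We show that every law of $(X,X_1)$ satisfies
$$I(X;X_1)\ge\phi\big([2H(X|Z)-1]^+\big).\tag{A6}$$
The right side is convex in $H(X|Z)$, so (A6) also holds conditionally on $Q$. Since $1-h_2(p)=\phi(1-2p)$, formula (3.2) then gives $\overline C_s(1-h_2(p))\le1-p$.

Let $\sigma=\Pr\{X\ne X_1\}$ and $\bar\sigma=1-\sigma$. Write the probabilities of $(0,1)$ and $(1,0)$ as $\sigma(1\pm\beta)/2$, and those of $(0,0)$ and $(1,1)$ as $\bar\sigma(1\pm\alpha)/2$. Then $H(X|Z)=\sigma(1-\phi(\beta))$ and
$$I(X;X_1)=\phi(2\sigma-1)+\sigma\phi(\beta)+\bar\sigma\phi(\alpha)-\phi(\bar\sigma\alpha+\sigma\beta)-\phi(\bar\sigma\alpha-\sigma\beta).$$

Consider the linear map $(\alpha,\beta)\mapsto(\bar\sigma\alpha+\sigma\beta,\ \bar\sigma\alpha-\sigma\beta)$. Give its input coordinates the weights $2\bar\sigma^2$ and $2\sigma^2$, and its output coordinates unit weights. Over the complex numbers it is an isometry in $L^2$ and a contraction in $L^\infty$. By the Riesz–Thorin theorem, it is a contraction in every $L^{2j}$. Summing the series for $\phi$ gives
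$$\phi(\bar\sigma\alpha+\sigma\beta)+\phi(\bar\sigma\alpha-\sigma\beta)\le2\bar\sigma^2\phi(\alpha)+2\sigma^2\phi(\beta).$$

We may assume $H(X|Z)\ge1/2$. Put $v=2\sigma-1$ and $w=2H(X|Z)-1$. Then $0\le w\le v$, $\ \sigma\phi(\beta)=(v-w)/2$, and $\bar\sigma\le1/2$. It follows that
$$I(X;X_1)\ge\phi(v)-\frac{v(v-w)}2\ge\phi(w),$$
because $\phi(v)-\phi(w)\ge(v^2-w^2)/(2\ln2)\ge v(v-w)/2$. This is (A6). ∎

## Appendix F: Proof of Theorem 6

**A common converse step.** Only the marginal channels to the two receivers matter, so we may take $Z$ to be $Y$ plus independent noise. For a given code, define $s$ by $h(Y^N)=\frac N2\log2\pi e(s+N_1)$. Fano's inequality, degradedness and the entropy power inequality (EPI) give
$$NR-o(N)\le I(X^N,X_1^N;Y^N)-I(X^N,X_1^N;Z^N)\le Nf(s).$$
It remains to bound $s$.

**Converse for part 1.** Given $J$, the two inputs are independent. Put
$$m=\tfrac1N\mathbb E\big\|\mathbb E[X^N|J]\big\|^2+\tfrac1N\mathbb E\big\|\mathbb E[X_1^N|J]\big\|^2 .$$
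The sum $X^N+X_1^N$ has average power at most $P+m$. Its average conditional variance given $J$ is at most $P-m$. Using $h(Y^N)\le h(Y^N|J)+Nr$ for the second bound, we get
$$s+N_1\le P+N_1+m,\qquad 2^{-2r}(s+N_1)\le P+N_1-m .$$
Adding these inequalities yields $s\le P+m_r$.

**Converse for parts 2 and 3.** Write $\rho=\rho_\delta$. By data processing, $I(X^N;X_1^N)\le N\delta$.

Suppose that $s>S(\rho)$. Since $s$ is at most the average power of $X^N+X_1^N$, we have $\frac1N\mathbb E\langle X^N,X_1^N\rangle>\rho\sqrt{P_1P_2}$. Hence
$$\tfrac1N\mathbb E\big\|X_1^N-\rho\sqrt{P_2/P_1}\,X^N\big\|^2\le(1-\rho^2)P_2,\tag{A7}$$
and the same holds with the two inputs exchanged.

Let $N_T=(1-\rho^2)\sqrt{P_1P_2}/\rho$, which is at least $N_1$ by (3.4). Let $T^N$ be $Y^N$ plus independent Gaussian noise of variance $N_T-N_1$. Then
$$\begin{aligned}
I(X^N;X_1^N)&\ge I(X^N;X_1^N)-I(X^N;X_1^N|T^N)\\
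&=h(T^N)+h(T^N|X^N,X_1^N)-h(T^N|X^N)-h(T^N|X_1^N)\\
&\overset{(a)}>\frac N2\log\frac{(S(\rho)+N_T)\,N_T}{\big((1-\rho^2)P_2+N_T\big)\big((1-\rho^2)P_1+N_T\big)}\\
&\overset{(b)}=\frac N2\log\frac1{1-\rho^2}=N\delta .
\end{aligned}$$
Here (a) uses the EPI for $h(T^N)$ and (A7) for the last two entropies, and (b) follows by substituting $N_T$. This contradiction shows that $s\le S(\rho)$.

**Achievability for part 1.** Put $p_j=P_j-m_r/2$ for $j=1,2$. By hypothesis, $p_2\ge0$ and $p_1+N_1\ge N_2$. Draw two independent Gaussian codebooks:

- $u^k(j)$, of power $m_r/2$ and rate $r$;
- $v^k(l)$, of power $p_2$ and rate $R_K=\frac12\log(1+p_2/N_2)$.

The transmitter chooses $J$ uniformly and sends it through the pipe. The relay chooses $K$ uniformly. With $G^k$ i.i.d. $\mathcal N(0,p_1)$, set
$$X^k=u^k(J)+G^k,\qquad X_1^k=u^k(J)+v^k(K),\qquad V=(J,G^k).$$
All limits below are in probability over the codebooks. The powers of $X^k$, $X_1^k$ and their sum tend to $P_1$, $P_2$ and $P+m_r$.

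By Lemma 3, $\frac1kI(K;Y^k|V)$ and $\frac1kI(K;Z^k|V)$ both tend to $R_K$. So
$$I(V;Y^k)-I(V;Z^k)=I(V,K;Y^k)-I(V,K;Z^k)+o(k).$$
The second term on the right is at most $\frac k2\log(1+(P+m_r)/N_2)+o(k)$. The first is the sum of $I(J;Y^k)$, $I(K;Y^k|J)$ and $I(G^k;Y^k|J,K)$. Divided by $k$, these tend to
$$r=\frac12\log\frac{P+m_r+N_1}{p_1+p_2+N_1},\qquad \frac12\log\frac{p_1+p_2+N_1}{p_1+N_1},\qquad \frac12\log\frac{p_1+N_1}{N_1}.$$
The third value is exact, and the second follows from Lemma 3 because $p_1+N_1\ge N_2$. For the first, apply Lemma 3 after averaging over the $v$-codebook, which makes $v^k(K)$ Gaussian noise. Conditioning on that codebook can only increase the information, which never exceeds $kr$.

The three limits add up to $\frac12\log(1+(P+m_r)/N_1)$. Lemma 1 therefore gives the rate $f(P+m_r)$.

**Achievability for part 2.** Fix $0<\rho\le\rho_\delta$. Let $(X,X_1)$ be Gaussian with variances $P_1,P_2$ and correlation coefficient $\rho$. Draw a codebook $x_1^k(j)$ from $\mathcal N(0,P_2)$ at rate
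$$R^*=I(X_1;X,Z)=\frac12\log\Big(\frac1{1-\rho^2}+\frac{P_2}{N_2}\Big).$$
Define an *ideal law* as follows. The index $J$ is uniform, $X_1^k=x_1^k(J)$, and $X^k$ is generated from $X_1^k$ through the memoryless channel $p(x|x_1)$.

Condition (3.5) says that $I(X_1;Y)\le R^*$. So for both $O=Y$ and $O=Z$,
$$\max\{I(X_1;X),I(X_1;O)\}\le R^*\le I(X_1;X,O).$$
We apply Lemma 3 to the last three terms of the identity
$$I(X^k;O^k)=I(X^k;O^k|J)+I(J;X^k)+I(J;O^k)-I(J;X^k,O^k).$$
The first term on the right equals $kI(X;O|X_1)$. Hence $\frac1kI(X^k;O^k)\to I(X,X_1;O)+I(X;X_1)-R^*$, and so
$$\tfrac1k\big[I(X^k;Y^k)-I(X^k;Z^k)\big]\to f(S(\rho)).\tag{A8}$$

For $\rho=\rho_\delta$, Lemma 3 also gives $I(X^k;X_1^k)\le k\delta+o(k)$. Lemma 5 now proves part 2.

**Achievability for part 3.** Let $A=\sqrt{\gamma/P_1}\,X$, so that $X$ and the link output $B$ have correlation coefficient $\rho_\delta$. Let $X\to B\to X_1$ be jointly Gaussian, with correlation coefficient $\kappa$ between $B$ and $X_1$. Then $X$ and $X_1$ have correlation coefficient $\rho=\kappa\rho_\delta$. The ideal law for this $\rho$ extends to
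$$\tilde p(j,b^k,x^k)=\tfrac1M\,p(b^k|x_1^k(j))\,p(x^k|b^k),\qquad M=\lfloor2^{kR^*}\rfloor .$$

In the actual strategy, $X^k$ is i.i.d. $\mathcal N(0,P_1)$ and $A^k=\sqrt{\gamma/P_1}\,X^k$. The relay draws $J\sim\tilde p(j|B^k)$ and sends $x_1^k(J)$. The actual law is $p(b^k)\,\tilde p(j|b^k)\,p(x^k|b^k)$. Its distance from the ideal law therefore equals the distance between $p(b^k)$ and $\tilde p(b^k)$. By Lemma 2 this tends to zero in probability, since
$$I(X_1;B)=\tfrac12\log(1+P_2/N_2)<R^* .$$

With probability tending to one, the average codeword power is $P_2+o(1)$. By the Chernoff and union bounds, the largest codeword power is also bounded by a constant. So the relay's actual power is $P_2+o(1)$. Lemma 4 transfers (A8) to the actual law, and Lemma 1 gives $C_s(L_\delta)\ge f(S(\kappa\rho_\delta))$. ∎

## References

[1] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, 1975.

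[2] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, 1978.

[3] L. Lai and H. El Gamal, "The relay-eavesdropper channel: Cooperation for secrecy," *IEEE Trans. Inf. Theory*, 2008.

[4] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, 1979.

[5] X. Tang, R. Liu, P. Spasojević and H. V. Poor, "Interference assisted secret communication," *IEEE Trans. Inf. Theory*, 2011.

[6] P. Xu, Z. Ding and X. Dai, "Achievable secrecy rates for relay-eavesdropper channel based on the application of noisy network coding," *IEEE Trans. Inf. Forensics Security*, 2018.

[7] B. Dai, L. Yu and Z. Ma, "Relay broadcast channel with confidential messages," arXiv:1312.6784.

[8] V. Aggarwal, L. Sankar, A. R. Calderbank and H. V. Poor, "Secrecy capacity of a class of orthogonal relay eavesdropper channels," arXiv:0812.2275.

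[9] Z. H. Awan, A. Zaidi and L. Vandendorpe, "Multiaccess channel with partially cooperating encoders and security constraints," arXiv:1205.6852.

[10] S.-H. Lee and A. Khisti, "The degraded Gaussian diamond-wiretap channel," arXiv:1504.05900.

[11] R. Koetter, M. Effros and M. Médard, "A theory of network equivalence, Part I: Point-to-point channels," *IEEE Trans. Inf. Theory*, 2011.

[12] T. K. Dikaliotis, H. Yao, T. Ho, M. Effros and J. Kliewer, "Network equivalence in the presence of an eavesdropper," arXiv:1211.4081.

[13] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, 1975.

[14] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, 2013.

[15] C. H. Bennett, I. Devetak, A. W. Harrow, P. W. Shor and A. Winter, "The quantum reverse Shannon theorem and resource tradeoffs for simulating quantum channels," *IEEE Trans. Inf. Theory*, 2014.

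[16] E. C. Song, P. Cuff and H. V. Poor, "The likelihood encoder for lossy compression," *IEEE Trans. Inf. Theory*, 2016.

[17] L. Ozarow, "On a source-coding problem with two channels and three receivers," *Bell Syst. Tech. J.*, 1980.

[18] W. Kang, N. Liu and W. Chong, "The Gaussian multiple access diamond channel," *IEEE Trans. Inf. Theory*, 2015.

[19] P. Noorzad, M. Effros and M. Langberg, "The unbounded benefit of encoder cooperation for the k-user MAC," *IEEE Trans. Inf. Theory*, 2018.

[20] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.
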